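# On the Near Optimality of a Resubstitution Estimate of the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Summary:** Suppose that the distribution of the feature vector is known and that a Bayes rule belongs to a given class, with a margin $0\le\gamma\le1/4$. For every such distribution and every class, estimating the Bayes error is shown to be as hard, in the minimax sense, as learning a good classifier. This holds up to an additive $n^{-1/2}$ and a factor $\exp(C\sqrt{\log n\log\log n})$ in accuracy and sample size. Up to this factor, the minimax rate is given by the local metric entropy, and the resubstitution estimate over a finite net of the class attains it. For $\gamma=1/4$ the factor cannot be reduced to $\exp(\sqrt{\log n}/20)$.

**Key Words:** Bayes error estimation, resubstitution, minimax lower bound, metric entropy, Poissonization

## 1. Introduction

Let $X$ be a feature vector with values in a measurable space and with distribution $\mu$. Let $Y\in\{-1,1\}$ be its label, and put $D(x)=\mathbf E\{Y|X=x\}$. The error probability of a classifier $g$ and the Bayes error are

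$$L(g)=\frac12-\frac12\int gD\,d\mu,\qquad L^*=\frac12-\frac12\int|D|\,d\mu .$$

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. For a nonempty class $\mathcal C$ of measurable classifiers, the resubstitution estimate of $L_{\mathcal C}=\inf_{g\in\mathcal C}L(g)$ is

$$\hat L_n(\mathcal C)=\min_{g\in\mathcal C}L_n(g),\qquad L_n(g)=\frac1n\sum_{i=1}^nI_{\{g(X_i)\ne Y_i\}}.$$

This estimate first fits a classifier, and it is biased by the overfit. Since the target is a single number, one may hope to do much better by not fitting a classifier at all.

To examine this, fix $\mu$, $\mathcal C$ and a margin $\gamma\ge0$. Let $\mathcal D_\gamma$ be the set of those $D$ for which some $g^*\in\mathcal C$ satisfies $g^*D\ge\gamma$ everywhere. For such $D$, $g^*$ is a Bayes rule and $L_{\mathcal C}=L^*$. The minimax errors of estimation and of learning are

$$\mathcal E_n=\inf_{\tilde L_n}\sup_{D\in\mathcal D_\gamma}\mathbf E|\tilde L_n-L^*|,\qquad \mathcal R_n=\inf_{g_n}\sup_{D\in\mathcal D_\gamma}\{\mathbf EL(g_n)-L^*\}.$$

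The infima are over all estimates and all classification rules, and these may use $\mu$, $\mathcal C$ and $\gamma$.

Put $\rho(g,g')=\mu\{g\ne g'\}$. The local entropy $H(r)\in[0,\infty]$ is the supremum of $\log|\mathcal G|$ over the finite sets $\mathcal G\subset\mathcal C$ whose pairwise distances lie in $(r,4r]$. For $t>0$ define

$$\Delta(t)=\max\Big(t^{-1/2},\ \sup\{ar:\ \gamma\le a\le1,\ 0<r<1,\ ta^2r\le H(r)\}\Big),$$

with $\sup\emptyset=0$. The function $\Delta$ is nonincreasing.

## 2. Minimax Rates

For the classifiers that are constant on the cells of a partition of size $M$, the bias of the resubstitution estimate is at most $\sqrt{2M/n}$ (Devroye, Györfi and Lugosi (1996), Sec. 23.2). Györfi and Horváth (1998) studied its asymptotic normality for rectangular partitions, with centering at $L_{\mathcal C}$ under a margin condition on the cells. Without assumptions on the distribution, every estimate of $L^*$ can converge arbitrarily slowly (Antos, Devroye and Györfi (1999)).

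For partitions, the results on estimating $L_1$ distances show that the best estimate gains a logarithmic factor over resubstitution (Valiant and Valiant (2011), Jiao, Han and Weissman (2018)). Lower bounds of this type carry over to other classes if $\mu$ may be placed on a shattered set; see Blais, Ferreira Pinto and Harms (2021). That method gives nothing when $\mu$ is prescribed and is, for instance, normal.

With a normal $\mu$ in dimension $d$, related problems do allow a polynomial gain. About $\sqrt d$ observations suffice to estimate the error of the best linear classifier in the logistic model (Kong and Valiant (2018)). They also suffice to test whether noiseless labels come from a halfspace (Balcan, Blais, Blum and Yang (2012)). The general comparisons that we know of lose a polynomial factor. These include the reduction of learning to refutation by Kothari and Livni (2018), and the result of Müller, Luo and Barber (2025), who compare lower confidence bounds for $L_{\mathcal C}$ with resubstitution on about $n^2$ observations.

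We show that in the problem of Section 1 no class and no $\mu$ allow a polynomial gain. Write

$$K_n=\exp\big(C\sqrt{\log n\log\log n}\big)=n^{o(1)},$$

where $C$ is a sufficiently large absolute constant, which may differ between the first two theorems.

**Theorem 1** *For every $\mu$, every $\mathcal C$, $0\le\gamma\le1/4$ and $n\ge16$,*

$$\frac{\mathcal R_{\lceil nK_n\rceil}+n^{-1/2}}{K_n}\ \le\ \mathcal E_n\ \le\ \mathcal R_{\lfloor n/2\rfloor}+n^{-1/2}.$$

*If $\gamma=0$, the left inequality also holds with $\mathcal R_n$ in place of $\mathcal R_{\lceil nK_n\rceil}$.*

**Theorem 2** *Under the conditions of Theorem 1, for every estimate $\tilde L_n$ there is a $D\in\mathcal D_\gamma$ with*

$$\mathbf P\{|\tilde L_n-L^*|\ge3\Delta(nK_n)/K_n\}\ge0.4. \tag{1}$$

*On the other hand, there is a finite $\mathcal N\subset\mathcal C$, not depending on $D$, such that for all $D\in\mathcal D_\gamma$*

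$$\mathbf E|\hat L_n(\mathcal N)-L_{\mathcal C}|+\mathbf EL(g_n)-L_{\mathcal C}\le C\,\Delta\Big(\frac n{C\log^2n}\Big), \tag{2}$$

*where $g_n$ minimizes $L_n$ over $\mathcal N$. If $\gamma=0$, then (2) holds for every $D$.*

Inequality (2) is a standard chaining bound in the spirit of Benedek and Itai (1991) and Massart and Nédélec (2006). The new part is (1), which follows from an explicit bound.

**Theorem 3** *Let $\mu$ and $\mathcal C$ be arbitrary. Let $k\ge2$ be an integer, $0<r<1$ and $0<a\le1/4$. Assume that a real number $m$ satisfies*

$$(8k)^{2k}\le m\le\frac{H(r)}{32\log(e/r)}\qquad\text{and}\qquad na^2r\le\frac{m^{1-1/k}}{512\,k}. \tag{3}$$

*Then for every estimate $\tilde L_n$ there is a $D\in\mathcal D_a$ with*

$$\mathbf P\{|\tilde L_n-L^*|\ge ar(8k)^{-k}\}\ge0.4.$$

Under a margin, the order of $\log K_n$ in Theorem 1 is best possible up to the factor $\sqrt{\log\log n}$.

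**Theorem 4** *Let $K=\exp(\sqrt{\log n}/20)$ and $\gamma=1/4$. Let $\mathcal C$ consist of the classifiers that are constant on each of $\lceil nK\rceil$ equiprobable cells. Then $\mathcal R_{\lceil nK\rceil}\ge1/8$, while $\mathcal E_n\le K^{-2}$ for all large $n$.*

**Remarks.**

(a) For $\gamma=0$ and $\lambda\ge1$, replacing $a$ by $a/\sqrt\lambda$ gives $\Delta(\lambda t)\ge\Delta(t)/\sqrt\lambda$. Hence

$$K_n^{-3/2}\Delta(n)\le\mathcal E_n\le C^{3/2}\Delta(n)\log n.$$

The same bounds hold for estimating $L_{\mathcal C}$ with no restriction on $D$. We do not know whether a power of $\log n$ can replace $K_n$ in this case.

(b) The lower bounds remain valid if $\mu$ is unknown, while the choice of $\mathcal N$ uses $\mu$. They are minimax bounds, so the unfavourable $D$ may depend on $n$.

(c) Apply (1) to the midpoint of a confidence interval. An interval that covers $L^*$ with probability at least $0.9$ for all $D\in\mathcal D_\gamma$ must then have expected length at least $\Delta(nK_n)/K_n$ for some such $D$.

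(d) Let $\mu$ be standard normal in dimension $d$, and let $\mathcal C$ be the class of halfspaces. Then $H(1/4)$ is of order $d$. By Theorem 3, for every $\epsilon>0$ there is an accuracy $\delta>0$ that requires $d^{1-\epsilon}$ observations for large $d$. This holds even if the Bayes rule is a halfspace and $|D|\ge1/4$. So the $\sqrt d$ results above depend on their assumptions about the noise.

(e) Suppose that the logarithm of the $r$-packing number of $\mathcal C$ is of order $r^{-\beta}$ as $r\to0$, with $\beta>0$. Then $H(r)=O(r^{-\beta})$, and this order is attained within a constant factor of every small $r$. Therefore, for $0\le\gamma\le1/4$,

$$\mathcal E_n=n^{-\min\{1/2,\,1/(1+\beta)\}+o(1)}.$$

In particular, for $\beta>1$ no estimate of $L^*$ is $\sqrt n$-consistent uniformly over $\mathcal D_\gamma$.

## 3. Proof of Theorem 3

We use two priors on $D$ with matching moments, as Lepski, Nemirovski and Spokoiny (1999) did for the $L_1$ norm. The usual argument needs independent coordinates, and an arbitrary class provides none. Instead, we take $D$ to be a weighted sum of $k$ random members of $\mathcal C$, and move the weights so that all moments of order less than $k$ stay fixed.

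This is not enough by itself, because an easily learned feature of the random classifiers could reveal the weights. We remove all such features by drawing the classifiers from a distribution that maximizes a penalized entropy. Poissonization then gives a Poincaré type inequality, which takes the place of independence.

Choose a finite $\mathcal G\subset\mathcal C$ with pairwise distances in $(r,4r]$ and

$$h=\log|\mathcal G|\ge32\,m\log(e/r).$$

All functions $D$ below are constant on the cells of the finite partition generated by $\mathcal G$. We index the cells of positive probability by $x$, denote their probabilities by $\mu_x$, and regard $D$ as the vector $(D_x)$. For a polynomial $Q$ in this vector put

$$\|\nabla^jQ\|^2=\sum_{x_1,\dots,x_j}\frac{(\partial_{x_1}\cdots\partial_{x_j}Q)^2}{\mu_{x_1}\cdots\mu_{x_j}}.$$

For a vector $v$, $\|v\|$ is its $L_2(\mu)$ norm. If $T$ is a statistic of the sample with values in $[0,1]$, then $F(D)=\mathbf E_DT$ is a polynomial in $D$.

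Repeated use of a Poincaré inequality, as in the next proof, appears in Adamczak and Wolff (2015). The lemmas are at the end of this section.

**Proposition 1** *Let $G$ be a random element with finitely many values. Let $D_s=D_s(G)$, $0\le s\le1/2$, be continuously differentiable in $s$, with $|D_s|\le5/8$. Assume that*

*(i) $\mathbf EP(D_s)$ does not depend on $s$ if $P$ is a polynomial of degree less than $k$;*

*(ii) for some $\tau>0$, every $s$ and every polynomial $Q$,*

$$Var\,Q(D_s)\le\sum_{j\ge1}\frac{\tau^j}{j!}\mathbf E\|\nabla^jQ(D_s)\|^2.$$

*If $\theta=2n\tau\le1/6$, then*

$$|\mathbf EF(D_{1/2})-\mathbf EF(D_0)|\le\frac{(2k\theta)^{k/2}}{\sqrt\tau}\int_0^{1/2}\big(\mathbf E\|\dot D_s\|^2\big)^{1/2}ds.$$

*Proof.* Fix $s$. There is a polynomial $P$ of degree less than $k$ such that all partial derivatives of $Q=F-P$ of order less than $k$ have mean zero at $D_s$. Indeed, the linear map from $P$ to the means of these derivatives of $P$ is injective, as the terms of highest degree show, and it acts between spaces of equal dimension.

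Put $b_j=\tau^j\mathbf E\|\nabla^jQ(D_s)\|^2$. For $l\ge k$ we have $\nabla^lQ=\nabla^lF$, so Lemma 4 gives $b_l\le l!\,\theta^l$. For $1\le j<k$, apply (ii) to every partial derivative of $Q$ of order $j$, and sum with the weights that define $\|\nabla^jQ\|^2$. This gives

$$b_j\le\sum_{l>j}\frac{b_l}{(l-j)!}\le\sum_{j<l<k}b_l+\sum_{l\ge k}l^k\theta^l.$$

The ratio of consecutive terms of the last series is at most $e\theta\le1/2$, so its sum is at most $2(k\theta)^k$. Downward induction gives $b_j\le2^{k-j}(k\theta)^k$, and in particular $b_1\le(2k\theta)^k$.

Keeping $P$ fixed, (i) and the Cauchy–Schwarz inequality yield

$$\Big|\frac d{ds}\mathbf EF(D_s)\Big|=\Big|\mathbf E\sum_x\partial_xQ(D_s)\,\dot D_{s,x}\Big|\le\sqrt{b_1/\tau}\,\big(\mathbf E\|\dot D_s\|^2\big)^{1/2}.$$

Integrate over $s$. □

**Proof of Theorem 3.** Put $N=m/r$. Let $G=(g_1,\dots,g_k)$ have independent components with the distribution $\nu$ of Lemma 1. With the weights of Lemma 3 define

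$$D_s=2a\sum_{z=1}^kw_z(s)g_z.$$

Since $3/4<w_1\le1$ and $\sum_{z\ge2}|w_z|\le1/4$,

$$a\le g_1D_s\le5a/2\le5/8.$$

Thus $D_s\in\mathcal D_a$, and $g_1$ is its Bayes rule.

We check the conditions of Proposition 1. If $P$ has degree less than $k$, then $\mathbf EP(D_s)$ is a symmetric polynomial of degree less than $k$ in the weights. So (i) follows from Lemma 3. By Lemma 2, (ii) holds with $\tau=8a^2/N$. By (3),

$$2k\theta=\frac{32k\,na^2r}{m}\le\frac{m^{-1/k}}{16},$$

and hence $\theta\le1/6$.

The sum $\sigma=\sum_zw_z$ is constant in $s$. Therefore $\dot D_s=2a\sum_z\dot w_z(g_z-g_0)$ for any fixed $g_0\in\mathcal G$. As $\|g_z-g_0\|\le4\sqrt r$, Lemma 3 bounds the integral in Proposition 1 by $4a\sqrt r$. Consequently, for every statistic $T$ with values in $[0,1]$,

$$|\mathbf EF(D_{1/2})-\mathbf EF(D_0)|\le\sqrt{2m}\,\Big(\frac{m^{-1/k}}{16}\Big)^{k/2}=\sqrt2\cdot4^{-k}<0.09. \tag{4}$$

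Next we separate the Bayes errors. Since $\int g_1g_z\,d\mu=1-2\rho(g_1,g_z)$, the Bayes error of $D_s$ is

$$L^*_s=\frac12-a\sigma+2a\int\psi_s\,d\mu,\qquad\psi_s=\sum_{z\ge2}w_z(s)I_{\{g_z\ne g_1\}}.$$

Put $\bar\rho=\mathbf E\rho(g_1,g_2)$, which is at least $r/2$ by Lemma 1, and put $\kappa=(8k)^{1-k}$. By Lemma 3,

$$\Gamma=\mathbf EL^*_{1/2}-\mathbf EL^*_0=2a\bar\rho\,\big(w_1(0)-w_1(1/2)\big)\ge a\bar\rho\kappa.$$

Apply Lemma 1(b) with $U=N^{-1}\sum_xM_x\psi_s(x)$. Its conditional mean is $\int\psi_s\,d\mu$ and its conditional variance is $N^{-1}\int\psi_s^2\,d\mu$. Also $\mathbf E\int\psi_s^2\,d\mu\le\bar\rho/16$. Hence $Var\,L_s^*\le a^2\bar\rho/(4N)$. Chebyshev's inequality and (3) give

$$\mathbf P\{|L_s^*-\mathbf EL_s^*|\ge\Gamma/4\}\le\frac4{N\bar\rho\kappa^2}\le\frac8{m\kappa^2}\le\frac1{32}. \tag{5}$$

Let $T$ be the indicator that $\tilde L_n$ exceeds the midpoint of $\mathbf EL_0^*$ and $\mathbf EL^*_{1/2}$. By (4), the two error probabilities of $T$, as a test of $s=0$ against $s=1/2$, have sum at least $0.91$. An error of the test implies either the event in (5) or $|\tilde L_n-L_s^*|\ge\Gamma/4$. So for one of the two values of $s$, and for some value of $G$, the latter event has probability at least $(0.91-1/16)/2>0.4$. Finally,

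$$\Gamma/4\ge ar\kappa/8\ge ar(8k)^{-k}.\qquad\square$$

For the first two lemmas, let $M_x$ be independent Poisson $(N\mu_x)$ random variables, independent of $G$, and put $S=\{x:M_x\ge1\}$. Let $O$ consist of $(M_x)$ and the restrictions of $g_1,\dots,g_k$ to $S$.

Lemma 1 is related to the pinning argument of Montanari (2008). Its link between a second derivative of entropy and maximal correlation is known from Anantharam, Gohari, Kamath and Nair (2013).

**Lemma 1** *There is a distribution $\nu$ on $\mathcal G$ such that, for independent $g_1,\dots,g_k$ with distribution $\nu$,*

*(a) $\mathbf E\rho(g_1,g_2)\ge r/2$;*

*(b) every square integrable function $U$ of $O$ satisfies $Var\,\mathbf E\{U|G\}\le\mathbf E\,Var(U|G)$.*

*Proof.* Let $Ent$ denote Shannon entropy, and let $\nu_S$ be the distribution of the restriction to $S$ of a classifier drawn from $\nu$. Choose $\nu$ to maximize the continuous function

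$$J(\nu)=Ent(\nu)-2\,\mathbf E\,Ent(\nu_S),$$

where the expectation is over $S$.

(a) Fix $g_0\in\mathcal G$. For any distribution $\nu'$ on $\mathcal G$, put $p_x=\nu'\{g:g(x)\ne g_0(x)\}$, so that $\sum_x\mu_xp_x\le4r$. The binary entropy $h_2$ is concave, and $h_2(p)\le p\log(e/p)$. Together with the subadditivity of entropy and $\mathbf P\{x\in S\}\le N\mu_x$, this gives

$$\mathbf E\,Ent(\nu'_S)\le N\sum_x\mu_xh_2(p_x)\le4Nr\log(e/r)\le h/8.$$

Comparison with the uniform distribution shows that $Ent(\nu)\ge J(\nu)\ge3h/4$.

If $q$ is the largest atom of $\nu$, then $Ent(\nu)\le\log2+(1-q)h$. Since $h\ge4\log2$, we get $q\le1/2$. Thus $g_1\ne g_2$ with probability at least $1/2$, which proves (a).

(b) Let $\Pi_S$ denote conditional expectation under $\nu$, given the restriction to $S$. If $\phi$ has mean zero under $\nu$, then $(1+u\phi)\nu$ is a distribution for small $|u|$. The second derivative of $J$ along this line is nonpositive at $u=0$. This says that

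$$\mathbf E\int(\Pi_S\phi)^2d\nu\le\frac12\int\phi^2d\nu. \tag{6}$$

Now let $\phi(G)$ have mean zero, and let $\phi=\sum_z\phi_z$ be its martingale decomposition along $g_1,\dots,g_k$. We have $\mathbf E\{\phi|O\}=\Pi_S^{\otimes k}\phi$. For fixed $S$, the functions $\Pi_S^{\otimes k}\phi_z$ are again martingale differences, so they are orthogonal. The norm of $\Pi_S^{\otimes k}\phi_z$ is at most the norm obtained by applying $\Pi_S$ in coordinate $z$ only. Using (6) in that coordinate and summing over $z$, we get

$$Var\,\mathbf E\{\phi|O\}\le\tfrac12Var\,\phi.$$

Take $\phi=\mathbf E\{U|G\}-\mathbf EU$. Then

$$Var\,\phi=Cov(\phi,U)=Cov(\mathbf E\{\phi|O\},U)\le\big(\tfrac12Var\,\phi\cdot Var\,U\big)^{1/2}.$$

Hence $2\,Var\,\phi\le Var\,U=Var\,\phi+\mathbf E\,Var(U|G)$. □

**Lemma 2** *Let $G$ be as in Lemma 1. If $D=\sum_zc_zg_z$ with fixed coefficients, and $D_x^2\le N\tau$ for all $x$ and $G$, then $D$ satisfies the inequality in condition (ii) of Proposition 1.*

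*Proof.* Put $\lambda_x=N\mu_x$. For a polynomial $q(u)$, obtain $\hat q$ by replacing each power $u_x^l$ with $M_x(M_x-1)\cdots(M_x-l+1)$. Then $\mathbf E\hat q=q(\lambda)$ and

$$Var\,\hat q=\sum_{j\ge1}\frac1{j!}\sum_{x_1,\dots,x_j}\lambda_{x_1}\cdots\lambda_{x_j}\big(\partial_{x_1}\cdots\partial_{x_j}q(\lambda)\big)^2. \tag{7}$$

Both identities follow by comparing coefficients in

$$\mathbf E\prod_x(1+\alpha_x)^{M_x}(1+\beta_x)^{M_x}=\exp\sum_x\lambda_x(\alpha_x+\beta_x+\alpha_x\beta_x).$$

Given $G$, take $q(u)=Q\big((D_xu_x/\lambda_x)_x\big)$ and $U=\hat q$. A monomial containing $D_x$ contributes nothing when $M_x=0$, so $U$ is a function of $O$. Its conditional mean is $Q(D)$. By (7), its conditional variance is at most $\sum_{j\ge1}\tau^j\|\nabla^jQ(D)\|^2/j!$. Apply Lemma 1(b). □

**Lemma 3** *There are smooth functions $w_1,\dots,w_k$ on $[0,1/2]$ for which every symmetric polynomial of degree less than $k$ is constant, and*

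$$\frac34<w_1\le1,\qquad\sum_{z\ge2}|w_z|\le\frac14,\qquad\sum_z\int_0^{1/2}|\dot w_z|\,ds\le\frac12,$$

$$w_1(0)-w_1(1/2)\ge\tfrac12(8k)^{1-k}.$$

*Proof.* Let $T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and put $q(u)=(1-u)T_{k-1}(4ku)$.

At the $k$ points $(4k)^{-1}\cos(j\pi/(k-1))$, $0\le j<k$, the polynomial $q$ alternates in sign and has absolute value at least $7/8$. So for $0\le s\le1/2$, the equation $q(u)=s$ has a root in each of the $k-1$ intervals between these points. Call these roots $w_2,\dots,w_k$. Since $q(3/4)\ge3k/4>s$ and $q(1)=0$, there is one more root $w_1\in(3/4,1]$.

These are all the roots, and they are simple. Hence they are smooth in $s$, and they are monotone because $q'(w_z)\dot w_z=1$. Their total movement is at most $1/4+1/(2k)\le1/2$.

Only the constant term of $q-s$ depends on $s$. Thus the elementary symmetric polynomials of the roots of degree less than $k$ are constant, and so are all symmetric polynomials of degree less than $k$.

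Finally $w_1(0)=1$, and the bound $T_{k-1}(v)\le(2v)^{k-1}$ for $v\ge1$ gives $1-w_1(1/2)\ge\frac12(8k)^{1-k}$. □

**Lemma 4** *If $|D|\le5/8$, then $\|\nabla^jF(D)\|^2\le j!\,(2n)^j$.*

*Proof.* Put $\xi_i=Y_i/(1+Y_iD(X_i))$. Then $\mathbf E_D\{\xi_i|X_i\}=0$ and $\mathbf E_D\{\xi_i^2|X_i\}=(1-D(X_i)^2)^{-1}\le2$. Moreover,

$$F(D+v)=\mathbf E_D\Big\{T\prod_{i=1}^n(1+\xi_iv(X_i))\Big\}.$$

Hence, for a symmetric function $V$ of $j$ cells,

$$\sum_{x_1,\dots,x_j}V(x_1,\dots,x_j)\,\partial_{x_1}\cdots\partial_{x_j}F=j!\,\mathbf E_D\Big\{T\sum_{i_1<\dots<i_j}V(X_{i_1},\dots,X_{i_j})\,\xi_{i_1}\cdots\xi_{i_j}\Big\}.$$

The terms of the inner sum are orthogonal and $|T|\le1$. So the square of the right side is at most $j!^2\binom nj2^j\int V^2d\mu^j$. Maximize over $V$ with $\int V^2d\mu^j=1$. □

## 4. Proofs of Theorems 1, 2 and 4

**Proof of (1).** Write $K=K_n$ and $\Delta=\Delta(nK)$.

Suppose first that $\Delta\le n^{-1/2}$. Fix $g\in\mathcal C$, and compare $D=g/2$ with $D=(1/2+1/(4\sqrt n))g$. The Bayes errors differ by $1/(8\sqrt n)$. The $\chi^2$-divergence of the two sample distributions is at most $e^{1/12}-1$, so their total variation distance is below $0.2$. Under one of them, $\tilde L_n$ errs by at least $1/(16\sqrt n)$ with probability at least $0.4$. This gives (1) when $K\ge48$.

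Otherwise there are $a_0\in[\gamma,1]$ and $r\in(0,1)$ with

$$nKa_0^2r\le H(r),\qquad a_0r\ge\max(\Delta/2,\,n^{-1/2}).$$

In particular $\log(e/r)\le\log n$. Put

$$a=\min(a_0,1/4),\qquad m=\frac{nKa_0^2r}{32\log n},\qquad k=1+\Big\lceil\sqrt{\frac{\log n}{\log\log n}}\Big\rceil.$$

Then $a\ge\gamma$, $ar\ge\Delta/8$ and $K/(32\log n)\le m\le nK$. So (3) holds provided that

$$K\ge32(8k)^{2k}\log n\qquad\text{and}\qquad K\ge2^{14}k\,(nK)^{1/k}\log n.$$

Both $k\log(8k)$ and $(\log n)/k$ are $O(\sqrt{\log n\log\log n})$, and $K^{1/k}\le K^{1/2}$. Hence these conditions hold for large $C$. Theorem 3 now gives (1), since $ar(8k)^{-k}\ge3\Delta/K$. □

**Proof of (2).** Put $\Lambda=C_0\log^2n$ with a large absolute constant $C_0$, and let $t=n/\Lambda$ and $\Delta=\Delta(t)$. We may assume $\Delta<1$. For $\Delta<r\le1$, the definition of $\Delta$, applied with $a=\max(\gamma,\Delta'/r)$ and $\Delta'\downarrow\Delta$, gives

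$$H(r)\le t(\gamma^2r+\Delta^2/r). \tag{8}$$

Let $r_j=2^{-j}$, and let $J$ be the largest index with $r_J>\Delta$. Then $r_J\le2\Delta$ and $J+1\le\log_2n$. Call a set $r$-separated if its pairwise distances exceed $r$.

Fix $g^*\in\mathcal C$ and $0\le i\le J$. Consider a nonempty finite $r_J$-separated set $\mathcal B^J\subset\mathcal C$ within distance $r_i$ of $g^*$. For $i<j\le J$, let $\mathcal B^{j-1}$ be a maximal $r_{j-1}$-separated subset of $\mathcal B^j$. Link each member of $\mathcal B^j$ to a member of $\mathcal B^{j-1}$ at distance at most $2r_j$, and link the members of $\mathcal B^i$ to $g^*$.

Members of $\mathcal B^j$ linked to the same point have pairwise distances in $(r_j,4r_j]$. By (8) and $t\Delta^2\ge1$,

$$\log(2|\mathcal B^j|)\le\log2+\sum_{l=i}^jH(r_l)\le3t(\gamma^2r_i+\Delta^2/r_j). \tag{9}$$

The case $i=0$ shows that a maximal $r_J$-separated subset $\mathcal N$ of $\mathcal C$ is finite. Every member of $\mathcal C$ is within distance $2\Delta$ of $\mathcal N$.

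Let $g^*\in\mathcal C$ satisfy $g^*D\ge\gamma$. Put

$$Z(g)=(L_n-L)(g)-(L_n-L)(g^*),\qquad Z_i=\max\{|Z(g)|:\ g\in\mathcal N,\ \rho(g,g^*)\le r_i\}.$$

We use a consequence of Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Ch. 2). For $B$ functions bounded by $1$, with second moments at most $v$, the expected largest deviation of their sample means is at most

$$\sqrt{2v\log(2B)/n}+\log(2B)/n.$$

Apply this to the differences of losses along the links of level $j$, with $v=2r_j$, and sum over $j$. By (9),

$$\mathbf EZ_i\le(J+1)\big(\sqrt{12/\Lambda}+3/\Lambda\big)(\gamma r_i+\Delta)\le(\gamma r_i+\Delta)/4.$$

One observation changes $Z_i$ by at most $2/n$. By the bounded differences inequality, $W=\max_i(Z_i-\mathbf EZ_i)^+$ therefore satisfies $\mathbf EW\le\sqrt{2\log(J+2)/n}\le\Delta$.

For $g\in\mathcal N$, take the largest $i\le J$ with $\rho(g,g^*)\le r_i$. Then $r_i\le2\rho(g,g^*)+2\Delta$, and so

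$$|Z(g)|\le\tfrac12\gamma\rho(g,g^*)+\Delta+W. \tag{10}$$

Since $L(g)-L^*\ge\gamma\rho(g,g^*)$, every $g\in\mathcal N$ satisfies

$$\tfrac12(L(g)-L^*)-\Delta-W\le L_n(g)-L_n(g^*)\le\tfrac32(L(g)-L^*)+\Delta+W.$$

Some $g\in\mathcal N$ has $L(g)-L^*\le2\Delta$. It follows that

$$|\hat L_n(\mathcal N)-L_n(g^*)|\le4\Delta+W,\qquad L(g_n)-L^*\le10\Delta+4W.$$

As $\mathbf E|L_n(g^*)-L^*|\le n^{-1/2}\le\Delta$, this proves (2).

If $\gamma=0$, the derivation of (10) is valid for arbitrary $D$ and any $g^*\in\mathcal C$. It gives $\mathbf E\max_{\mathcal N}|L_n-L|\le3\Delta$. Since $L_{\mathcal C}\le\min_{\mathcal N}L\le L_{\mathcal C}+2\Delta$, (2) follows again. □

**Proof of Theorem 1.** For the upper bound, train a rule on $\lfloor n/2\rfloor$ observations and take its error frequency on the others. The expected deviation of this frequency from the error probability of the rule is at most $n^{-1/2}$.

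For the lower bound, let $C$ and $K_n$ be as in Theorem 2. Define $K_n'$ in the same way with a sufficiently larger constant, and put $n'=\lceil nK_n'\rceil$. Then $n'/(C\log^2n')\ge nK_n$. By (2), the inequality $\Delta(t)\ge t^{-1/2}$ and (1),

$$\mathcal R_{n'}+n^{-1/2}\le\big(C+\sqrt{K_n}\big)\Delta(nK_n)\le\big(C+\sqrt{K_n}\big)K_n\,\mathcal E_n\le K_n'\,\mathcal E_n.$$

For $\gamma=0$, (2) and the scaling in Remark (a) give $\mathcal R_n\le C^{3/2}\Delta(n)\log n$ and $n^{-1/2}\le\Delta(n)\le K_n^{3/2}\mathcal E_n$. These imply the last assertion. □

**Proof of Theorem 4.** Put $M=\lceil nK\rceil$. Let $D$ take independent, uniformly random values $\pm1$ on the cells, so that $L^*=0$. With probability $(1-1/M)^M\ge1/4$, a new point falls in a cell missed by $M$ observations. Any rule errs there with probability $1/2$, so $\mathcal R_M\ge1/8$.

Now let $D\in\mathcal D_{1/4}$, with cell averages $D_1,\dots,D_M$. The sign of $D$ is constant on each cell, so $|D_j|\ge1/4$ and

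$$L^*=\frac12-\frac1{2M}\sum_j|D_j|.$$

Put $q=\lfloor\frac52\sqrt{\log n}\rfloor$. Truncate the binomial series of $|u|=(1-(1-u^2))^{1/2}$ after the power $(1-u^2)^q$. The resulting polynomial $p$ has degree $2q$, and the absolute values of its coefficients sum to at most $2^{q+1}$. For $1/4\le|u|\le1$,

$$\big|p(u)-|u|\big|\le16(15/16)^q=o(K^{-2}).$$

For $1\le l\le2q$, estimate $M^{-1}\sum_jD_j^l$ without bias by the $U$-statistic with kernel

$$M^{l-1}\,Y_1\cdots Y_l\,I_{\{X_1,\dots,X_l\text{ lie in one cell}\}}.$$

Two terms sharing $i\ge1$ observations have covariance at most $M^{i-1}$. The proportion of such pairs of terms is at most $\binom li(l/n)^i$. So the variance is at most

$$M^{-1}(1+lM/n)^l\le n^{-1}(5qK)^{2q}\le n^{-3/4+o(1)}.$$

Thus $M^{-1}\sum_jp(D_j)$ can be estimated with expected error at most $2^{q+1}n^{-3/8+o(1)}=o(K^{-2})$. Hence $\mathcal E_n=o(K^{-2})$. □
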